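# Polynomial Bases for $s$-step Lanczos and Conjugate Gradient Algorithms That Are Optimal up to a Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rounding error bounds for the $s$-step Lanczos algorithm are governed by the condition number of the Krylov basis built in each outer iteration. The polynomials that generate this basis must be fixed before its conditioning can be measured. Using only the recurrence coefficients of the previous outer iteration, we construct polynomials whose basis has condition number at most $2\kappa_*^2$ in exact arithmetic. Here $\kappa_*$ is the best value attainable in hindsight by one family of polynomials applied to both starting vectors. Barring breakdown, this holds for every symmetric matrix, every $s$, and every outer iteration after the first. No deterministic rule based on the matrix and the earlier coefficients can lower the exponent 2, and the usual bases can be exponentially ill conditioned when $\kappa_*=O(s^{3/2})$.

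A variant with a three-term recurrence loses a factor $O(s^{3/2})$. Its bound persists in finite precision if the polynomials are determined exactly and the rounding errors are small in terms of $\kappa_*$, the iteration count, and their own growth over $2s+2$ steps. In exact arithmetic we also determine $\kappa_*$ to within $O(\sqrt s)$, show that rapid convergence of a Ritz pair forces it to be large, and extend the construction to $s$-step CG.

## 1. Introduction

The $s$-step Lanczos and conjugate gradient (CG) algorithms take $s$ steps for each global reduction [10, 13]. In the formulation of [4, 5], an outer iteration applies polynomials $\phi_0,\dots,\phi_s$ in $A$ to two vectors, forms the Gram matrix of the resulting basis $\mathcal Y_k$, and carries out the next $s$ steps on coordinate vectors.

The numerical price is measured by $\Gamma_k=\|\mathcal Y_k^+\|\,\||\mathcal Y_k|\|$. Carson and Demmel [4] bounded the local errors by a multiple of $\varepsilon\Gamma_k^2$, where $\varepsilon$ is the unit roundoff. Carson and Gergelits [5] reduced this to $\varepsilon\Gamma_k$ by treating the Gram matrix in doubled precision. Both analyses take $\Gamma_k$ as given. They leave open how small it can be made, and how an algorithm could find good polynomials.

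The second question appears circular. The conditioning of $\mathcal Y_k$ depends on the next $s$ Lanczos coefficients, and $\mathcal Y_k$ is built in order to compute them. Our main result is that the preceding $s$ coefficients suffice. Let $\kappa_*$ be the infimum of the condition number over all choices of $\phi_0,\dots,\phi_s$, with the same polynomials used for both vectors. Assuming no breakdown, we prove the following for every outer iteration after the first.

1. In exact arithmetic, an explicit basis obtained from the previous coefficients has condition number at most $2\kappa_*^2$. It needs no spectral estimates, extra products with $A$, or extra communication. Given an interval containing the spectrum, a three-term recurrence achieves $4(s+1)^{3/2}\kappa_*^2$ (Theorem 4.1).

2. The exponent 2 is optimal among deterministic rules, even those that know $A$ completely (Theorem 5.3). The customary monomial, Chebyshev, and Newton bases satisfy no bound polynomial in $s$ and $\kappa_*$ (Proposition 5.4).

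3. In exact arithmetic, $\kappa_*$ is given to within $O(\sqrt s)$ by an explicit function of the Lanczos coefficients (Theorem 5.1). It is large whenever a Ritz vector that is still well represented in the two starting vectors converges during the outer iteration (Theorem 5.2).

4. In finite precision, under the smallness condition (6.4) and with the polynomials determined exactly, the computed three-term basis has $\Gamma_k\le15(s+1)^2\kappa_*^2$ (Theorem 6.1). Global orthogonality of the Lanczos vectors is not assumed.

Section 2 reviews earlier work and Section 3 fixes notation. Sections 4–6 prove the results above, Section 7 treats CG, and Section 8 lists what remains open.

## 2. Related work

Monomial Krylov bases of symmetric matrices are exponentially ill conditioned [2]. The standard alternatives are Chebyshev polynomials on an estimate of the spectrum [14] and Newton polynomials at Leja-ordered Ritz values [1]. See [13, 20] for further developments and [11] for a recent Chebyshev-based solver. Carson, Knight, and Demmel [6] combine $s$-step CG with deflation.

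The closest work in purpose is that of Carson [3], who updates Newton or Chebyshev parameters during the iteration from estimates of the extreme Ritz values. We know of no earlier rule that is guaranteed to compete with the best polynomials on every problem. Carson and Ma [7] point out, for $s$-step GMRES, the difficulty of bounding basis condition numbers a priori.

Several of our tools are classical. Weighted Fekete and Leja points are treated in [21], and exchange arguments for nearly maximal determinants in [15]. The basis used in Theorem 5.1 is in the spirit of Demmel's block scaling theorem [12]. Relating spectral measures to the growth of transfer matrices is a standard idea in the theory of Jacobi operators [16].

Section 6 builds on Paige's analysis [17, 18]; see [8] for a recent treatment. Lemma 6.3 localizes his recurrence for the loss of orthogonality, and the triangular matrix inverted there also appears in [19]. The assumption of Proposition 6.4 is similar in spirit to the regularity used by Chen and Trogdon [9] for classical Lanczos.

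## 3. The $s$-step Lanczos method and its bases

Throughout, $A$ is real symmetric, unmarked norms are 2-norms, and $\sigma=\|A\|$. We write $\kappa(Y)=\|Y\|\|Y^+\|$ for a matrix of full column rank, and $\mathcal P_s$ for the real polynomials of degree at most $s$. We assume that no breakdown occurs. The Lanczos vectors satisfy
$$Av_i=\beta_iv_{i-1}+\alpha_iv_i+\beta_{i+1}v_{i+1},$$
with $v_0=0$, $\beta_1=0$, and $\beta_i>0$ for $i>1$.

Fix an outer iteration $k\ge1$ and put
$$m=sk+1,\qquad M=m+s+1,\qquad W=\{m-s,\dots,M\}.$$
The iteration starts from $v=v_m$ and $u=Av_m-\beta_mv_{m-1}$. At this point $\alpha_i$ is known for $i<m$ and $\beta_i$ for $i\le m$. For a basis $\Phi=(\phi_0,\dots,\phi_s)$ of $\mathcal P_s$, define
$$\mathcal Y(\Phi)=[\phi_0(A)v,\dots,\phi_s(A)v,\ \phi_0(A)u,\dots,\phi_s(A)u],\qquad \kappa_*=\inf_\Phi\kappa(\mathcal Y(\Phi)).$$
The amplification factor satisfies $\kappa(\mathcal Y_k)\le\Gamma_k\le\sqrt{2s+2}\,\kappa(\mathcal Y_k)$.

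Let $\|p\|_\Phi$ be the Euclidean norm of the coefficients of $p$ in $\Phi$. Every polynomial norm is extended to pairs by $\|(p,q)\|^2=\|p\|^2+\|q\|^2$. If $\kappa=\kappa(\mathcal Y(\Phi))$, then after multiplying $\Phi$ by a scalar we have
$$\|(p,q)\|_\Phi\le\|p(A)v+q(A)u\|\le\kappa\|(p,q)\|_\Phi\qquad(p,q\in\mathcal P_s).\tag{3.1}$$
We call such a basis *normalized*. For a normalized basis,
$$\|p\|_X:=\big(\|p(A)v\|^2+\|p(A)u\|^2\big)^{1/2}\le\sqrt2\,\kappa\|p\|_\Phi.\tag{3.2}$$

Next we express the neighboring Lanczos vectors through $v$ and $u$. Define pairs of polynomials $P_i=(c_i,d_i)$, $i\in W$, by
$$P_m=(1,0),\qquad \beta_mP_{m-1}=(x,-1),\qquad xP_i=\beta_iP_{i-1}+\alpha_iP_i+\beta_{i+1}P_{i+1}\quad(m-s<i<M).\tag{3.3}$$
The pairs $P_{m-s},\dots,P_m$ are found by running this recurrence backward, and they involve only known coefficients. The case $i=m$ gives $\beta_{m+1}P_{m+1}=(-\alpha_m,1)$. The Wronskian is constant in $i$:
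$$\beta_{i+1}(c_id_{i+1}-c_{i+1}d_i)=1.\tag{3.4}$$

The pairs $P_{m-l}$ and $P_{m+l+1}$ have degree at most $l$, and $c_{m-l}$ has degree exactly $l$. Induction on $l$, using multiplication by $x$ in (3.3), shows that $P_{m-l},\dots,P_{m+l+1}$ span $\mathcal P_l^2$. They are therefore a basis of it. Finally, set
$$z_i=c_i(A)v+d_i(A)u,\qquad Z=[z_i]_{i\in W}.$$
In exact arithmetic $z_i=v_i$, so $Z$ has orthonormal columns.

## 4. Bases built from the previous outer iteration

We use both families $c_i$ and $d_i$, $m-s\le i\le m$, as a redundant spanning set for $\mathcal P_s$. Define
$$\|p\|_\circ^2=\min\Big\{\sum_{i=m-s}^m(a_i^2+b_i^2):\ p=\sum_{i=m-s}^m(a_ic_i+b_id_i)\Big\},\qquad \omega(x)^2=\sum_{i=m-s}^m\big(c_i(x)^2+d_i(x)^2\big).\tag{4.1}$$

**Algorithm 1** (choice of polynomials for outer iteration $k$). Compute $P_m,\dots,P_{m-s}$ from (3.3), and then do one of the following.

* **(a) Hessenberg recurrence.** Let the columns of $F$ be the coefficient vectors of these $c_i$ and $d_i$ in any degree-graded basis $\Psi$. Factor $F=UQ$, with $U$ square upper triangular and $QQ^T=I$. Return $\Phi_\circ=\Psi U$, which is degree-graded and orthonormal for $\|\cdot\|_\circ$.

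* **(b) Three-term recurrence.** Let $\mathcal I$ be a compact interval containing the spectrum of $A$. Find distinct $\xi_0,\dots,\xi_s\in\mathcal I$ such that replacing any one of them by another point of $\mathcal I$ at most doubles
$$\prod_{a<b}|\xi_a-\xi_b|\Big/\prod_a\omega(\xi_a).\tag{4.2}$$
Return the orthonormal polynomials $\Phi_\xi$ for the norm $\|p\|_\xi^2=\sum_ap(\xi_a)^2/\omega(\xi_a)^2$.

To find the points in (b), start from weighted Leja points, for which $\xi_a$ maximizes $\prod_{b<a}|x-\xi_b|/\omega(x)$ on $\mathcal I$. Hadamard's inequality in the associated Newton basis shows that (4.2) is then within a factor $(s+1)^{(s+1)/2}$ of its maximum. Thus at most $\frac12(s+1)\log_2(s+1)$ exchanges are needed. Both options use only scalars that every processor already holds.

We state the theorem for arbitrary vectors and coefficients, so that it can later be applied to computed quantities.

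**Theorem 4.1.** *Let $v,u$ be any vectors and $\alpha_i\in\mathbb R$, $\beta_i>0$ any coefficients for which $Z$ has full column rank. Then*
$$\kappa(\mathcal Y(\Phi_\circ))\le2\,\kappa(Z)\,\kappa_*^2,\qquad \kappa(\mathcal Y(\Phi_\xi))\le4(s+1)^{3/2}\kappa(Z)\,\kappa_*^2 .$$
*For the Lanczos algorithm in exact arithmetic, $\kappa(Z)=1$.*

**Remarks.** The competing polynomials may depend on the eigendecomposition of $A$, on the starting vector, and on all future coefficients. The theorem says that if any of them gives a well-conditioned basis, then the previous outer iteration already determines one. It does not say that Algorithm 1 improves on a basis that happens to be nearly optimal.

### 4.1. Proof of Theorem 4.1

The key is an identity in which the unknown pairs $P_{m+1},\dots,P_M$ drop out.

**Lemma 4.2.** *Let $p\in\mathcal P_s$, and expand $(p,0)=\sum_{i\in W}a_iP_i$ and $(0,p)=\sum_{i\in W}b_iP_i$. Then*
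$$p=\sum_{i=m-s}^{m}(a_ic_i+b_id_i).\tag{4.3}$$

*Proof.* Let $T$ be the symmetric tridiagonal matrix indexed by $W$ with entries $\alpha_i,\beta_i$. Its first and last diagonal entries play no role. Put $g=\alpha_me_m+\beta_{m+1}e_{m+1}$. In the basis $\{P_i\}$, the pairs $(1,0)$ and $(0,1)$ have coordinates $e_m$ and $g$, and $T$ represents multiplication by $x$ on $\mathcal P_{s-1}^2$. Hence $a=p(T)e_m$ and $b=p(T)g$.

Denote the right side of (4.3) by $\mathcal Sp$. The map $\mathcal S$ is linear, and $\mathcal S1=c_m+\alpha_md_m=1$. If $y$ vanishes at both ends of $W$, then (3.3) gives
$$\sum_{i\le m}(Ty)_iP_i-x\sum_{i\le m}y_iP_i=\beta_{m+1}(y_{m+1}P_m-y_mP_{m+1})=(g^Ty,\,-e_m^Ty).$$
Let $\deg p<s$. Take the first component with $y=p(T)e_m$ and the second with $y=p(T)g$, and add. This yields
$$\mathcal S(xp)-x\,\mathcal Sp=g^Tp(T)e_m-e_m^Tp(T)g=0,$$
because $T$ is symmetric. Thus $\mathcal Sx^l=x^l$ for all $l\le s$. ∎

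In the lemma, $Za=p(A)v$ and $Zb=p(A)u$. Therefore
$$\|p\|_\circ\le\|Z^+\|\,\|p\|_X.\tag{4.4}$$

Let $\Phi$ be any normalized basis, with condition number $\kappa$. For arbitrary coefficients $a_i$, (3.1) gives
$$\Big\|\sum a_ic_i\Big\|_\Phi\le\Big\|\sum a_iP_i\Big\|_\Phi\le\Big\|\sum a_iz_i\Big\|\le\|Z\|\|a\|,$$
and the same holds with $d_i$ in place of $c_i$. Apply this to the minimizer in (4.1), and combine (4.4) with (3.2). We obtain
$$\|p\|_\Phi\le\sqrt2\,\|Z\|\,\|p\|_\circ,\qquad \|p\|_\circ\le\sqrt2\,\kappa\|Z^+\|\,\|p\|_\Phi.\tag{4.5}$$
Substitution in (3.1) shows that
$$\|\mathcal Y(\Phi_\circ)\|\le\sqrt2\,\kappa\|Z\|,\qquad\|\mathcal Y(\Phi_\circ)^+\|\le\sqrt2\,\kappa\|Z^+\|.$$
Taking the infimum over $\Phi$ proves the first bound.

For the second, the Cauchy–Schwarz inequality gives $|p(x)|\le\omega(x)\|p\|_\circ$, so
$$\|p\|_\xi\le\sqrt{s+1}\,\|p\|_\circ .\tag{4.6}$$
It follows that $\|\mathcal Y(\Phi_\xi)^+\|\le\sqrt{2(s+1)}\,\kappa_*\|Z^+\|$.

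Let $\ell_a$ be the Lagrange polynomials of the points $\xi_a$. Replacing $\xi_a$ by $x\in\mathcal I$ multiplies (4.2) by $|\ell_a(x)|\omega(\xi_a)/\omega(x)$, which is therefore at most 2. Interpolation gives
$$|p(x)|\le2\sqrt{s+1}\,\omega(x)\|p\|_\xi\qquad(x\in\mathcal I).$$
Moreover, by (3.2) and (3.1),
$$\|\omega(A)v\|^2+\|\omega(A)u\|^2=\sum_{i=m-s}^m\|P_i\|_X^2\le2\kappa^2\sum_{i=m-s}^m\|z_i\|^2\le2(s+1)\kappa^2\|Z\|^2 .$$
Together these imply
$$\|\mathcal Y(\Phi_\xi)\|\le2\sqrt2(s+1)\kappa_*\|Z\|,\qquad \|p\|_X\le2\sqrt2(s+1)\kappa_*\|Z\|\,\|p\|_\xi.\tag{4.7}$$
Multiplying the bounds for $\mathcal Y(\Phi_\xi)$ and its pseudoinverse completes the proof. ∎

## 5. The best basis and the convergence of Ritz pairs

We first determine the size of $\kappa_*$. Put
$$\Omega^2=\sum_{i\in W}\big(\|c_i\|_X^2+\|d_i\|_X^2\big).$$
In exact arithmetic $\|p\|_X^2=\|p(T)e_m\|^2+\|p(T)g\|^2$, so $\Omega$ depends only on the Lanczos coefficients with indices in $W$.

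**Theorem 5.1.** *If $Z$ has full column rank, then*
$$\frac{\Omega}{\sqrt2\,\|Z\|_F}\le\kappa_*\le\sqrt2\,\Omega\,\|Z^+\|.$$
*In exact arithmetic this reads $\Omega/(2\sqrt{s+1})\le\kappa_*\le\sqrt2\,\Omega$.*

*Proof.* For a normalized basis, (3.2) and (3.1) give $\|P_i\|_X\le\sqrt2\,\kappa\|z_i\|$, which proves the lower bound. For the upper bound, take $\Phi$ orthonormal for $\|\cdot\|_X$. Then $\|\mathcal Y(\Phi)\|\le\sqrt2$. Also $Z=\mathcal Y(\Phi)C$, where the square matrix $C$ holds the coefficients of the $P_i$ and has Frobenius norm $\Omega$. Hence $\|\mathcal Y(\Phi)^+\|\le\Omega\|Z^+\|$. ∎

The rest of this section assumes exact arithmetic. Paige [18] showed that the loss of orthogonality along a Ritz vector is an error term divided by the Ritz residual. The same residual limits what any choice of polynomials can achieve.

**Theorem 5.2.** *Let $(\theta,y)$ be a Ritz pair at step $M$, with $\|y\|=1$ and $\delta=\|Ay-\theta y\|$. Then*
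$$\kappa_*\ge\frac{\beta_{M+1}}{2\sigma}\cdot\frac{(y^Tv)^2+(y^Tu)^2}{\delta}.\tag{5.1}$$
*In addition,*
$$\kappa_*\ge\frac{\beta_{m-s+1}\cdots\beta_m}{\beta_{m+1}\cdots\beta_M}.\tag{5.2}$$

*Proof.* Let $T_M$ be the Lanczos matrix at step $M$, and write $y_i=y^Tv_i$. Define
$$(p,q)=\beta_M(y_{M-1}P_M-y_MP_{M-1}).$$
The last row of the eigenvalue equation for $T_M$ is $\beta_My_{M-1}=(\theta-\alpha_M)y_M$. So for any normalized basis,
$$\|(p,q)\|_\Phi\le\beta_M(y_{M-1}^2+y_M^2)^{1/2}=|y_M|\,\|(T_M-\theta I)e_M\|\le2\sigma\delta/\beta_{M+1}.$$
For $r\in\mathcal P_s$, the Galerkin condition gives $y^Tr(A)v=r(\theta)y^Tv$ and $y^Tr(A)u=r(\theta)y^Tu$. In particular $y_i=c_i(\theta)y^Tv+d_i(\theta)y^Tu$. By (3.4), then, $p(\theta)=-y^Tu$ and $q(\theta)=y^Tv$. Consequently
$$(y^Tv)^2+(y^Tu)^2=y^T\big(q(A)v-p(A)u\big)\le\kappa\|(p,q)\|_\Phi,$$
which proves (5.1).

For (5.2), let the vector $\ell$ hold the coefficients of $x^s$ in $\phi_0,\dots,\phi_s$. Then
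$$\mathcal Y(\Phi)^Tv_{m-s}=\beta_{m-s+1}\cdots\beta_m\,(\ell,\alpha_m\ell),\qquad \mathcal Y(\Phi)^Tv_M=\beta_{m+1}\cdots\beta_M\,(0,\ell).$$
Both $v_{m-s}$ and $v_M$ are unit vectors in the range of $\mathcal Y(\Phi)$, so the ratio of these two norms is at most $\kappa(\mathcal Y(\Phi))$. ∎

For example, if $\beta_i=\rho^i$ for $i\ge2$, with $0<\rho<1$, then every choice of polynomials has condition number at least $\rho^{-s^2}$ in every outer iteration $k\ge1$.

Our remaining examples use the tridiagonal matrix $J_0$ of order $M+1$ with zero diagonal and unit off-diagonal, started from $e_1$. Here $v=e_m$ and $u=e_{m+1}$. Each $c_i$ and $d_i$ is zero or $\pm\mathsf U_l(x/2)$ with $l\le s$, where $\mathsf T_l$ and $\mathsf U_l$ denote the Chebyshev polynomials. These are bounded by $s+1$ on $[-2,2]$, so Theorem 5.1 gives
$$\kappa_*\le4(s+1)^{3/2}.\tag{5.3}$$

A *rule* is any function that selects $\Phi$ from $A$ and the coefficients known at the start of the outer iteration.

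**Theorem 5.3.** *Fix $s,k\ge1$. Suppose that a rule guarantees $\kappa(\mathcal Y(\Phi))\le f(\kappa_*)$ on all problems, with $f$ finite and nondecreasing. Then $\liminf_{t\to\infty}f(t)/t^2>0$.*

*Proof.* For $t\ge1$ let $J_t=J_0+te_{M-1}e_{M-1}^T$ and $A=J_0\oplus J_t$. Start from the first coordinate vector of either block. The known coefficients of the two runs agree, so the rule selects the same $\Phi$.

For $p,q\in\mathcal P_s$, the entry $t$ changes $p(J_t)e_m+q(J_t)e_{m+1}$ only by $t\,e_{M-1}$ times the coefficient of $x^s$ in $q$. That coefficient is also entry $M$ of the vector. Restricted to the rows in $W$, the two basis matrices therefore satisfy
$$\mathcal Y^{(t)}=(I+te_{M-1}e_M^T)\,\mathcal Y^{(0)}.$$
The first factor and its inverse have norm at least $t$. Hence $\kappa(\mathcal Y^{(t)})\,\kappa(\mathcal Y^{(0)})\ge t^2$.

In the second run the pairs $P_i$ are unchanged, except that $P_M$ becomes $P_M-tP_{M-1}$. The norm $\|p\|_X$ increases by at most $t$ times the modulus of the coefficient of $x^s$ in $p$. Since $P_{M-1}$ has degree less than $s$, we get $\Omega=O(t)$ for fixed $s$. Thus $\kappa_*\le C_st$ in the second run. With (5.3), this gives $f(C_st)\,f(4(s+1)^{3/2})\ge t^2$. ∎

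**Proposition 5.4.** *Let $A=J_0+3e_1e_1^T$ and $v_1=e_1$. Then (5.3) holds, and $\kappa(\mathcal Y(\Phi_\circ))\le32(s+1)^3$. On the other hand, if $\phi_0=1$ and $\max_i|\phi_i(\theta)|\le1$ at some point $\theta\ge3$, then*
$$\kappa(\mathcal Y(\Phi))\ge\frac{2.6^s}{2\sqrt{s+1}}.$$

*Proof.* The entry $\alpha_1=3$ does not enter $\mathcal Y(\Phi)$, which is the same matrix as for $J_0$. The first claims follow from (5.3) and Theorem 4.1. For $p=\mathsf T_s(x/2)$ we have $\|p(A)v\|\le1$, while $\sqrt{s+1}\,\|p\|_\Phi\ge p(\theta)\ge2.6^s/2$. Finally, $\|\mathcal Y(\Phi)\|\ge\|v\|=1$. ∎

In this example the largest Ritz value is at least 3 at every step. The lower bound therefore covers monomials in $A/\sigma$ and Chebyshev polynomials on any interval containing the Ritz values. It also covers every Newton basis whose first shift is the largest Ritz value, as in the Leja ordering.

## 6. The bases in finite and mixed precision

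In this section $v_i,\alpha_i,\beta_i$ and $u$ denote computed quantities, and $\kappa_*$ refers to the computed pair $v=v_m$, $u$. We assume local errors of size $\eta\le1/100$. That is, for $i<m$,
$$Av_i=\beta_iv_{i-1}+\alpha_iv_i+\beta_{i+1}v_{i+1}+f_i,\qquad \|f_i\|\le\eta\sigma,\qquad\beta_{i+1}|v_i^Tv_{i+1}|\le\eta\sigma.\tag{6.1}$$
As part of (6.1) we also require $\big|\|v_i\|^2-1\big|\le\eta$ and $\beta_i\le2\sigma$ for $i\le m$, and $\|f_m\|\le\eta\sigma$ for $f_m=Av_m-\beta_mv_{m-1}-u$.

For the analysis only, continue the process without error. Starting from $u_m=u$, put
$$\alpha_i=v_i^Tu_i/v_i^Tv_i,\qquad\beta_{i+1}v_{i+1}=u_i-\alpha_iv_i,\qquad\|v_{i+1}\|=1,\qquad u_{i+1}=Av_{i+1}-\beta_{i+1}v_i$$
for $m\le i<M$. We assume no breakdown here either. The displayed relations (6.1) then hold for all $i<M$, with $f_i=0$ for $i>m$. Also $\beta_{m+1}\le\|u\|\le3.1\sigma$.

Extend (3.3) to define $P_i$ for $1\le i\le M$, and set $G_{l,i}=c_ld_i-c_id_l$. As a function of $i$, this solves the recurrence, with $G_{l,l}=0$, $G_{l,l+1}=1/\beta_{l+1}$, and $G_{l,l-1}=-1/\beta_l$. Hence, if $y_i$ satisfies the recurrence in (6.1) with defects $f_i$ and $y_r=y_{r+1}=0$, then
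$$y_i=-\sum_{r<l<i}G_{l,i}(A)f_l\quad(i>r),\qquad y_i=\sum_{i<l\le r}G_{l,i}(A)f_l\quad(i\le r).\tag{6.2}$$
For an interval $I$ of indices define
$$\Theta_I=\sigma\max_{l,i\in I}\|G_{l,i}(A)\|,\qquad\Theta=\Theta_W.$$
Thus $\Theta$ measures how much the Lanczos recurrence can amplify one error within the $2s+2$ steps of $W$.

We assume that the scalar computations of Algorithm 1(b) are exact, and we rescale $\Phi_\xi$ so that $\phi_0=1$. The computed basis $\hat{\mathcal Y}$ has leading columns $v$ and $u$ in its two halves and satisfies
$$A\underline{\hat{\mathcal Y}}=\hat{\mathcal Y}\mathcal B+E,\qquad\|E\|_F\le\eta'\sigma\|\hat{\mathcal Y}\|.\tag{6.3}$$
Here $\mathcal B$ represents multiplication by $x$ on $\mathcal P_{s-1}^2$, and the underline sets the two columns of degree $s$ to zero. Rounding of the entries of $\mathcal B$ is included in $E$.

**Theorem 6.1.** *Under these assumptions, suppose that*
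$$\Theta\,\max\big\{(s+1)M^2\eta,\ (s+1)^4\kappa_*^3\,\eta'\big\}\le\tfrac1{100}.\tag{6.4}$$
*Then $\kappa(\hat{\mathcal Y})\le10(s+1)^{3/2}\kappa_*^2$, and hence $\Gamma_k\le15(s+1)^2\kappa_*^2$.*

To apply this, recall the result of [5, Theorem 4.2] and its proof. Let $A$ have at most $N$ nonzeros per row, and put $\vartheta=\||A|\|/\sigma$. Let $\bar\Gamma$ and $\bar\tau$ be the maxima of $\Gamma_l$ and $\||\mathcal B_l|\|/\sigma$ over the completed outer iterations. Suppose that
$$\varepsilon n\bar\Gamma\ll1,\qquad 2M\varepsilon\big((N+2s+5)\vartheta+(4s+9)\bar\tau+34s+55\big)\bar\Gamma\ll1,\tag{6.5}$$
where $n$ is the order of $A$. Then, to first order, the mixed precision algorithm satisfies (6.1) with
$$\eta=\varepsilon\bar\Gamma\max\big\{18s+28,\ (N+2s+5)\vartheta+(4s+9)\bar\tau+10s+16\big\}.\tag{6.6}$$
It also satisfies (6.3) with $\eta'=O\big(\varepsilon\sqrt s\,(N\vartheta+\||\mathcal B|\|/\sigma)\big)$. For Algorithm 1(b) with $\mathcal I\subseteq[-2\sigma,2\sigma]$, the matrix $\mathcal B$ is tridiagonal with entries at most $2\sigma$ in modulus, so $\||\mathcal B|\|\le6\sigma$.

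**Corollary 6.2.** *Run the mixed precision algorithm of [5] with Algorithm 1(b) in outer iterations $1,\dots,k$. Let $K$ be the largest of $\Gamma_0$ and the values of $15(s+1)^2\kappa_*^2$ in those iterations. Suppose that (6.4) and (6.5) hold in each of them, with $\eta$ given by (6.6) and with $K$ in place of $\bar\Gamma$. Then, within the first-order analysis of [5], $\bar\Gamma\le K$.*

*Proof.* If $\Gamma_0,\dots,\Gamma_{l-1}\le K$, the cited theorem supplies (6.1), and Theorem 6.1 gives $\Gamma_l\le K$. ∎

**Remarks.** Iteration 0 has no history. One can take for $\mathcal Y_0$ the first $s+2$ classical Lanczos vectors, at a one-time cost of $O(s)$ reductions. Then $\Gamma_0=O(\sqrt s)$ as long as those vectors remain nearly orthogonal.

Some restriction on error growth is necessary under (6.1). Take $A=J_0\oplus\lambda I_2$ with $\lambda\ge3$, and run Lanczos exactly in the first block. In a second run, add $\eta/2$ times the two coordinate vectors of the second block to $v$ and $u$, respectively. This respects (6.1) and changes no known coefficient. It adds $\frac14\eta^2(p(\lambda)^2+q(\lambda)^2)$ to $\|p(A)v+q(A)u\|^2$.

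Adding $\frac14\eta^2p(\lambda)^2$ to $\|p\|_\Phi^2$ in (3.1) shows that both runs satisfy (5.3). Yet for any common basis, testing with $x-\lambda$ and $\mathsf T_s(x/2)$ shows that the product of the two condition numbers is at least $\frac12\eta\,\mathsf T_s(\lambda/2)$. This is unbounded in $\lambda$.

### 6.1. Proof of Theorem 6.1

We first show that nearby Lanczos vectors remain nearly orthogonal. Errors from all earlier steps contribute, but only the growth within the interval under study amplifies them.

**Lemma 6.3.** *For every interval $I\subseteq\{1,\dots,M\}$, the matrix $V_I=[v_i]_{i\in I}$ satisfies*
$$\|V_I^TV_I-\mathrm{Id}\|\le\eta+12\,|I|\,M^2\eta\,\Theta_I.$$

*Proof.* Work in an orthonormal eigenbasis of $A$, and let $\odot$ denote the entrywise product. Put $\nu=\sqrt{1+\eta}$, $\Pi_i=\sum_{l\le i}v_lv_l^T$, and $w_i=\Pi_{i-1}v_i$, with $w_0=0$. Summing (6.1) gives
$$A\Pi_i-\Pi_iA=\beta_{i+1}(v_{i+1}v_i^T-v_iv_{i+1}^T)+E_i,\qquad E_i=\sum_{l\le i}(f_lv_l^T-v_lf_l^T).$$
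Apply this identity, with $i-1$ in place of $i$, to $v_i$. It shows that the $w_i$ satisfy the same recurrence as the $v_i$, with defects
$$h_i=\beta_i(\|v_{i-1}\|^2-\|v_i\|^2)v_{i-1}+(\beta_iv_{i-1}^Tv_i-\beta_{i+1}v_i^Tv_{i+1})v_i+\Pi_{i-1}f_i+E_{i-1}v_i.$$
The four terms have norms at most $4$, $2$, $i-1$, and $2(i-1)$ times $\nu^2\eta\sigma$. So $\|h_i\|\le3M\nu^2\eta\sigma$ for $i<M$. Also $\|w_i\|\le M\nu^3$. Each vector
$$g_{l,r}=f_l\odot w_r-h_l\odot v_r$$
therefore has 1-norm at most $4M\nu^3\eta\sigma$.

Since $A$ is diagonal, $w_l\odot Av_l=v_l\odot Aw_l$. Substituting both recurrences and summing over $l\le r$, we find
$$\beta_{r+1}(v_{r+1}\odot w_r-w_{r+1}\odot v_r)=-\sum_{l\le r}g_{l,l}.$$
Fix $r\in I$. The sequence $b_i=v_i\odot w_r-w_i\odot v_r$ satisfies the recurrence with defects $g_{i,r}$, and $b_r=0$. For $i\in I$ with $i>r$, it follows that
$$b_i=-G_{r,i}(A)\sum_{l\le r}g_{l,l}-\sum_{r<l<i}G_{l,i}(A)g_{l,r},\qquad\|b_i\|_1\le4M^2\nu^3\eta\,\Theta_I.$$

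Write $V_I^TV_I=R^T+D+R$, with $D$ diagonal and $R$ strictly upper triangular. The entries of $b_i$ sum to
$$v_i^Tw_r-w_i^Tv_r=-\sum_{r\le l<i}(v_r^Tv_l)(v_l^Tv_i)=-[(D+R)R]_{r,i}.$$
Thus $\|(D+R)R\|\le2\sqrt2\,|I|M^2\nu^3\eta\,\Theta_I$. The symmetric part of $D+R$ is $\frac12(V_I^TV_I+D)$, whose eigenvalues are at least $\frac12(1-\eta)$. Hence $\|(D+R)^{-1}\|\le2/(1-\eta)$, and $\|R\|\le6|I|M^2\eta\,\Theta_I$. Together with $\|D-\mathrm{Id}\|\le\eta$, this proves the lemma. ∎

By the lemma and (6.4), $\|V_W^TV_W-\mathrm{Id}\|\le1/4$. The $z_i$ satisfy the recurrence exactly and agree with $v_i$ at $i=m,m+1$. So (6.2) gives $\|Z-V_W\|\le s^{3/2}\eta\Theta\le1/100$. The singular values of $Z$ lie in $[0.85,1.13]$, and $\kappa(Z)\le4/3$. By Theorem 4.1, the exactly generated basis $\mathcal Y=\mathcal Y(\Phi_\xi)$ satisfies
$$\kappa(\mathcal Y)\le K_0:=\tfrac{16}3(s+1)^{3/2}\kappa_*^2 .$$

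It remains to account for $E$. For an eigenvalue $\lambda$ of $A$, let $D_\lambda p=(p(x)-p(\lambda))/(x-\lambda)$. Since $D_\lambda(xp)=p+\lambda D_\lambda p$, the pairs $D_\lambda P_i$ satisfy the recurrence at $\lambda$ with defects $-P_i$. They vanish for $i=m,m+1$, so
$$D_\lambda P_i=-\sum_{i<l\le m}G_{l,i}(\lambda)P_l\qquad(m-s\le i\le m).$$
The operator norm of $D_\lambda$ for $\|\cdot\|_\circ$ is therefore at most $s\Theta/\sigma$. By (4.4), (4.6), and (4.7), its operator norm for $\|\cdot\|_\xi$ is at most $4(s+1)^{5/2}\kappa_*\Theta/\sigma$.

Regard $\hat{\mathcal Y}$, $\mathcal Y$, and $E$ as maps on pairs of polynomials, and write $P=P(\lambda)+(x-\lambda)D_\lambda P$. If $y$ is an eigenvector of $A$ for $\lambda$, then (6.3) gives
$$y^T(\hat{\mathcal Y}-\mathcal Y)P=-y^TE\,D_\lambda P.$$
Summing squares over an orthonormal eigenbasis yields
$$\|\hat{\mathcal Y}-\mathcal Y\|\le\varrho\|\hat{\mathcal Y}\|,\qquad\varrho=4(s+1)^{5/2}\kappa_*\Theta\eta'.$$
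By (6.4), $\varrho\le\varrho K_0<0.22$. Hence
$$\sigma_{\min}(\hat{\mathcal Y})\ge\frac{1-\varrho-\varrho K_0}{K_0}\,\|\hat{\mathcal Y}\|\ge\frac{0.56}{K_0}\,\|\hat{\mathcal Y}\|,$$
which proves the theorem. ∎

### 6.2. A condition on the input

For some problems, both $\Theta$ and $\kappa_*$ can be bounded from $A$ and $v_1$ alone.

**Proposition 6.4.** *Let $\sigma=1$ and assume (6.1). Suppose that*
$$\|(D_\lambda p)(A)v_1\|\le\mu\,\|p(A)v_1\|$$
*for all $p\in\mathcal P_{M-1}$ and all eigenvalues $\lambda$, and that $M^3\eta\mu\le1/200$. Then $\Theta\le2\mu$ and $\kappa_*\le80\sqrt{s+1}\,\mu$.*

*Proof.* Let the polynomials $p_0=0$, $p_1=1$, $p_2,\dots$ satisfy the Lanczos recurrence, and put $y_i=p_i(A)v_1$. As in (6.2),
$$v_i-y_i=-\sum_{l<i}G_{l,i}(A)f_l,\qquad(D_\lambda p_i)(A)v_1=\sum_{l<i}G_{l,i}(\lambda)y_l.$$
Assume inductively that $\Theta_{\{1,\dots,i-1\}}\le2\mu$, which is trivial for $i=2$. Lemma 6.3 and the first identity give $\sigma_{\min}[y_1,\dots,y_{i-1}]\ge0.9$. The second identity then gives $|G_{l,i}(\lambda)|\le\mu\|y_i\|/0.9$ for $l<i$. Returning to the first, we get $\|y_i\|\le\|v_i\|+M\eta\mu\|y_i\|/0.9$, so $\|y_i\|\le1.1$. Since $G_{i,l}=-G_{l,i}$, this closes the induction.

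As in Section 6.1, $\|Z^+\|\le1/0.85$. We have $d_i=G_{m,i}$ and $c_i=-\alpha_mG_{m,i}-\beta_{m+1}G_{m+1,i}$. Thus $|d_i|\le\Theta$ and $|c_i|\le5\Theta$ on the spectrum. With $\|v\|^2+\|u\|^2\le11$, Theorem 5.1 gives $\kappa_*\le40\sqrt{s+1}\,\Theta$. ∎

Suppose, for instance, that the spectrum lies in a fixed finite union $S$ of nondegenerate closed intervals, and that $\max_S|p|\le L\|p(A)v_1\|$ for all $p\in\mathcal P_{M-1}$. Markov's inequality gives $\mu=O(M^2L)$. Condition (6.4) then requires only that $\eta$ and $\eta'$ be inverse polynomial in $M$ and $L$. The resulting $\Gamma_k$ is polynomial in $M$ and $L$ for every $s$, and Algorithm 1 need not be told where the gaps of $S$ are.

## 7. The $s$-step conjugate gradient algorithm

Let $A$ be positive definite, and write exact CG as
$$r_{i+1}=r_i-a_iAp_i,\qquad p_{i+1}=r_{i+1}+b_ip_i,\qquad b_i=\|r_{i+1}\|^2/\|r_i\|^2.$$
Consider an outer iteration starting at a step $m\ge s+2$, with $r_{m+s}\ne0$. Define $\mathcal Y(\Phi)$ and $\kappa_*$ with $v=p_m$ and $u=r_m$. Implementations usually omit the last column, which cannot increase the condition number.

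Let $z_{m-s-1}=p_{m-s-1}/\|p_{m-s-1}\|$, and let $z_i=r_i/\|r_i\|$ for $|i-m|\le s$. These $2s+2$ vectors are orthonormal. Running the recurrences in both directions writes each of them as $c_i(A)p_m+d_i(A)r_m$ with $c_i,d_i\in\mathcal P_s$. The pairs with $i\le m$ depend only on known scalars, since $\|p_{i+1}\|^2=\|r_{i+1}\|^2+b_i^2\|p_i\|^2$. Use these $s+2$ pairs in (4.1) and Algorithm 1.

**Theorem 7.1.** *In this setting,*
$$\kappa(\mathcal Y(\Phi_\circ))\le2\sqrt2\,\kappa_*^2,\qquad\kappa(\mathcal Y(\Phi_\xi))\le6(s+2)^{3/2}\kappa_*^2.$$

*Proof.* By dimension, each $y$ in the span of the $z_i$ is represented by a unique pair $[y]=([y]_1,[y]_2)\in\mathcal P_s^2$. Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{r_1,\dots,r_{m-1}\}$. On the span of the $z_i$ it acts as $\sum_{i<m}z_iz_i^T$. The same description with $s-1$ in place of $s$ shows that $\Pi$ preserves the subspace of vectors represented in $\mathcal P_{s-1}^2$.

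Put $h=(p_m-r_m)/\|r_m\|^2=p_{m-1}/\|r_{m-1}\|^2$. The matrix $A$ is tridiagonal in the residual basis, with $r_m^TAr_{m-1}=-\|r_m\|^2/a_{m-1}$. Using $r_{m-1}=r_m+a_{m-1}Ap_{m-1}$, we obtain
$$\Pi A-A\Pi=r_m(Ah)^T-(Ah)r_m^T.$$
For $q\in\mathcal P_s$ define
$$\mathcal Sq=[\Pi q(A)p_m]_1+[\Pi q(A)r_m]_2,\qquad\mathcal Lq=r_m^Tq(A)h.$$
We have $[r_m]=(0,1)$ and $[Ah]=(x,-x)/\|r_m\|^2$. For $\deg q<s$, the commutator formula therefore gives
$$\mathcal S(xq)-x\,\mathcal Sq=\mathcal L(xq)-x\,\mathcal Lq.$$
Since $\mathcal S1=1$ and $\mathcal L1=0$, it follows that $q=\mathcal Sq-\mathcal Lq$ for all $q\in\mathcal P_s$. With $d_m=1/\|r_m\|$, this reads
$$q=\sum_{i<m}\Big[\big(z_i^Tq(A)p_m\big)c_i+\big(z_i^Tq(A)r_m\big)d_i\Big]-\big(z_m^Tq(A)(p_m-r_m)\big)d_m.$$
Hence $\|q\|_\circ\le\sqrt2\,\|q\|_X$. The proof of Theorem 4.1 now applies with this inequality in place of (4.4), with $\|Z\|=1$, and with $s+2$ terms in $\omega^2$. ∎

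## 8. Conclusions

Among bases that apply one family of polynomials to both starting vectors, the best possible conditioning is fixed in exact arithmetic by the nearby Lanczos coefficients. The coefficients already computed suffice to attain its square, and no deterministic rule using those coefficients and $A$ guarantees a smaller power. Under (6.4), the guarantee carries over to the mixed precision algorithm of [5] in all outer iterations after the first.

Several questions remain. We have not analyzed rounding in the scalar computations of Algorithm 1, and our result for CG is for exact arithmetic only. The powers of $s$, $M$, and $\kappa_*$ in (6.4) are unlikely to be sharp. Theorem 5.3 concerns the condition number as it is used in [5], and a smaller exponent may be possible for a measure that is invariant under column scaling. Finally, we report no experiments, so the gain on application problems has yet to be measured.
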